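# Differentially Private Federated Bayesian Optimization with Chained Selection: The Price of the Maximizer for Every Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

In *differentially private federated Thompson sampling* (DP-FTS), a server clips the agents' posterior samples in Euclidean norm and broadcasts a noisy average. However, the agents use only the maximizer of this average. Moreover, the norm of a posterior sample diverges with the number of random features, while its increments remain controlled by the kernel metric. We ask what the maximizer alone costs when only the increments are bounded, and we determine the answer up to universal constants for every kernel and every finite domain. It is a chaining functional $\Gamma$ that combines the scales of the domain in $\ell_{2/3}$. With many agents and iterations, the optimal loss per iteration under user-level $(\epsilon,\delta)$-privacy is $\Theta(\Gamma\sqrt{T\log(1/\delta)}/(N\epsilon))$, and a truncation of $\Gamma$ gives the answer for smaller $N$. The upper bound is attained by our *differentially private chained selection* (DP-CS) algorithm, whose guarantee for Thompson samples has no explicit dependence on the number of features or the size of the domain. The lower bound shows that every mechanism must divide its privacy budget among the scales.

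## 1 Introduction

*Federated Bayesian optimization* (FBO) lets agents with related black-box objectives help one another without exchanging observations [2]. Dai, Low and Jaillet [1] gave FBO a user-level guarantee of *differential privacy* (DP). In their DP-FTS algorithm, each agent sends the $M$ random-feature weights of a function drawn from its *Gaussian process* (GP) posterior. The server clips and averages these vectors and adds Gaussian noise. Their *distributed exploration* (DE) technique forms a separate weighted average for each sub-region of the domain.

Two features of this design motivate our question. Firstly, an agent that follows the server queries the maximizer of the broadcast function and uses nothing else, so a single point would suffice as the broadcast. Secondly, the Euclidean norm is a poor measure of a Thompson sample. After $t$ observations, its weights still contain $M-t$ directions of pure prior noise. Leaving most vectors unclipped, as [1] recommends, thus forces the added noise to grow like $\sqrt{M-t}$. In contrast, the difference between the sample's values at two points has standard deviation at most their kernel distance, for every $M$. We therefore ask:

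*If the agents' functions are bounded only through their increments, how accurately can the maximizer of their average be released, and which property of the kernel decides this?*

The standard tools treat one scale at a time. The exponential mechanism [4] on a net pays the diameter of the whole domain times the entropy of the net. Selection lower bounds [7] apply to a single separated set. These bounds can be arbitrarily far apart, and neither is tight in general (Sec. 5).

In this paper, we answer the question for every kernel. We introduce DP-CS, which descends a tree of nested cells and spends a path-dependent share of the budget at each cell (Sec. 3). We prove that it is minimax optimal up to a universal constant, and we deduce the cost of DE (Sec. 4). The resulting characterization resembles Talagrand's majorizing measure theorem [5], but the scales do not simply add: $m$ equally difficult scales cost $m^{3/2}$ times as much as one. The proofs use only the metric, so they also determine the excess risk of private Lipschitz, non-convex empirical risk minimization on every finite metric space.

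## 2 Background

**Thompson samples.** Let $\mathcal X$ be a finite domain with features $\boldsymbol\phi(x)\in\mathbb R^M$ of norm at most 1 and kernel $k(x,x')=\boldsymbol\phi(x)^\top\boldsymbol\phi(x')$. The *kernel metric* is $d(x,x')\triangleq\|\boldsymbol\phi(x)-\boldsymbol\phi(x')\|_2$. We identify points at distance zero and assume $R\triangleq\operatorname{diam}(\mathcal X)>0$.

In DP-FTS, agent $n$ sends the function $y_n(x)=\boldsymbol\phi(x)^\top\boldsymbol\omega_n$, where $\boldsymbol\omega_n\sim\mathcal N(\boldsymbol\nu_n,\mathbf C_n)$ is a posterior sample and $\mathbf C_n\preceq\mathbf I$. Given the agents' histories, the $y_n$ are independent GPs with
$$|\mathbb E[y_n(x)-y_n(x')]|\le L\,d(x,x'),\qquad \operatorname{Var}[y_n(x)-y_n(x')]\le d(x,x')^2 .\tag{1}$$
One may take $L=\max_n\|\boldsymbol\nu_n\|_2$, which involves only the posterior means.

**Differential Privacy.** Two inputs are *adjacent* if they differ only in the messages of one agent, over all iterations. A mechanism is $(\epsilon,\delta)$-DP if its output laws on adjacent inputs satisfy $\mathbb P(E)\le e^\epsilon\mathbb P'(E)+\delta$ for all events $E$. It satisfies *zero-concentrated DP* ($\rho$-zCDP) if their Rényi divergence of each order $\alpha>1$ is at most $\alpha\rho$. We use the following facts from [3]:

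- $(\eta,0)$-DP implies $(\eta^2/2)$-zCDP.
- The parameter $\rho$ adds under adaptive composition.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP, and it bounds the Kullback–Leibler (KL) divergence by $\rho$.

**Private Maximization.** In iteration $t\in[T]$, the server receives functions $y_{1,t},\dots,y_{N,t}$ and outputs a point $\hat x_t$. Let $F_t\triangleq N^{-1}\sum_n y_{n,t}$.

**Definition 1.** The *gap* of a mechanism is $T^{-1}\sum_t\mathbb E[\max_xF_t(x)-F_t(\hat x_t)]$. The *price* of a privacy guarantee is the smallest worst-case gap of a mechanism with that guarantee, where all messages are 1-Lipschitz with respect to $d$.

We write $c,C$ for positive universal constants, and $\lesssim,\gtrsim,\asymp$ for relations that hold up to such constants.

## 3 Differentially Private Chained Selection

We first define the functional that governs the price (Sec. 3.1), then the algorithm (Sec. 3.2), and lastly a clipping rule suited to Thompson samples (Sec. 3.3).

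### 3.1 Partition Trees

A *partition tree* $\mathcal T$ is a rooted tree of subsets of $\mathcal X$, called *cells*. Its root is $\mathcal X$, and every internal cell $A$ is partitioned by its $K_A\ge2$ nonempty children. The tree has *resolution* $r$ if all its leaves have diameter at most $r$. Define
$$\operatorname{cost}(\mathcal T)\triangleq\max_{x\in\mathcal X}\Big(\sum_{\text{internal }A\ni x}\big(\operatorname{diam}(A)\log K_A\big)^{2/3}\Big)^{3/2}.$$
Let $\Gamma(r)$ be the least cost of a tree of resolution $r$, and put
$$\Gamma\triangleq\Gamma(0),\qquad\Psi(u)\triangleq\min_{r\ge0}\big\{r+\Gamma(r)/u\big\}.\tag{2}$$
Note that $0<\Psi(u)\le R$ and $\Gamma\ge R\log2$. Also, $\Psi(u)=\Gamma/u$ once $\Gamma/u$ is at most the smallest distance in $\mathcal X$.

### 3.2 DP-CS Algorithm

The server fixes a public tree $\mathcal T$ and a parameter $\mu>0$. It requires every message to satisfy
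$$\max_Ay_n-\min_Ay_n\le S\operatorname{diam}(A)\quad\text{for all cells }A,\tag{3}$$
which holds for $S$-Lipschitz functions.

> **Algorithm 1: DP-CS (central server, one iteration)**
>
> 1. Set $A=\mathcal X$.
> 2. While $A$ is not a leaf:
>    - Set $\eta_A=\mu\big(\operatorname{diam}(A)\log K_A/\operatorname{cost}(\mathcal T)\big)^{1/3}$.
>    - For each child $B$ of $A$, compute $q(B)=\max_{x\in B}\sum_ny_n(x)$.
>    - Replace $A$ by a child $B$ drawn with probability proportional to $\exp\big(\eta_Aq(B)/(2S\operatorname{diam}(A))\big)$.
> 3. Broadcast a point of $A$ that was fixed in advance.

The agents run as in [1], and query the broadcast point whenever they follow the server.

### 3.3 Clipping the Increments

To enforce (3) for arbitrary messages, take a tree of resolution 0 and let $r_j=2^{-j}R$. Let $A_j(x)$ be the largest cell that contains $x$ and has diameter at most $r_j$. Fix a representative point in every cell, and let $t_j(x)$ be that of $A_j(x)$. Given a threshold $b$, replace each message $y$ by
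$$\widehat y(x)\triangleq\sum_{j\ge0}\operatorname{clip}_{[-br_j,\,br_j]}\big(y(t_{j+1}(x))-y(t_j(x))\big).\tag{4}$$
Suppose that $x,x'\in A$ and $r_{j+1}<\operatorname{diam}(A)\le r_j$. The terms of (4) with index below $j$ agree at $x$ and $x'$, so $|\widehat y(x)-\widehat y(x')|\le4br_j\le8b\operatorname{diam}(A)$. Hence $\widehat y$ satisfies (3) with $S=8b$, whatever $y$ is.

## 4 Theoretical Analysis

We state the privacy and utility of DP-CS and then show that their trade-off cannot be improved. All proofs are in App. A.

**Proposition 1 (Privacy Guarantee).** *On messages satisfying (3), $T$ iterations of DP-CS are $(T\mu^2/2)$-zCDP, even if the messages depend on earlier broadcasts. With the clipping (4) and $S=8b$, this holds for arbitrary messages.*

**Theorem 1 (Utility Guarantee).**

*(a) Let $\mathcal T$ attain $\Gamma(r)$, and let the messages satisfy (3). The gap of DP-CS is at most $S\big(r+2\Gamma(r)/(N\mu)\big)$.*

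*(b) Let $\mathcal T$ attain $\Gamma$. Suppose that in each iteration, given the past, the messages are independent GPs satisfying (1). Clip them by (4) with $b=L+\sqrt{2\log(2N)}$. The gap of DP-CS, measured on the unclipped average, is at most*
$$\frac{16\,b\,\Gamma}{N\mu}+\frac{14\,\Gamma}{N}.$$

Our main result is the following characterization.

**Theorem 2 (Price of the Maximizer).** *There are universal constants $c_0,C_0>0$ such that the following hold for every finite metric space $(\mathcal X,d)$ with at least two points.*

*(a) If $0<\rho\le c_0T$, the price of $\rho$-zCDP is $\asymp\Psi(u)$, where $u=N\sqrt{\rho/T}$.*

*(b) If $\epsilon\le1$, $0<\delta\le\min(N^{-1.1},1/e)$ and $\min(N\epsilon,T)\ge C_0\log(1/\delta)$, the price of $(\epsilon,\delta)$-DP is $\asymp\Psi(u)$, where*
$$u=\frac{N\epsilon}{\sqrt{T\log(1/\delta)}}.$$

*The lower bounds hold even for mechanisms that see all $T$ iterations in advance.*

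Part (a) covers every $N$ and includes a single release, $T=1$. Part (b) includes the convention $\delta=N^{-1.1}$ of [1].

Theorem 2 describes the **privacy-utility trade-off** through one curve. The kernel and domain enter only through $\Psi$, and the other parameters enter only through $u$. For small $u$, the server should stop its descent at the resolution that minimizes (2). For large $u$, the price is of order $\Gamma/u$. Subsampling the agents or correlating the noise across iterations can improve only the constant.

The exponent $2/3$ has a simple source in the upper bound. A cell of difficulty $a=\operatorname{diam}(A)\log K_A$ incurs a loss of order $a/\eta$ and consumes a budget of order $\eta^2$, so the best allocation is $\eta\propto a^{1/3}$. The main content of Theorem 2 is that no other way of handling the scales does better, on any metric space.

We can also price DE. There, $\mathcal X$ is partitioned into $\mathcal X_1,\dots,\mathcal X_P$, and the server's target on $\mathcal X_i$ is $F_t=\sum_n\varphi_n^{(i)}y_{n,t}$ with weights in $[0,\varphi_{\max}]$. As with the softmax weights of [1], suppose that each sub-region has $N/P$ agents whose weight on it is $\varphi_{\max}$. Let $\Gamma_{\rm loc}$ be the largest value of $\Gamma$ among the spaces $(\mathcal X_i,d)$.

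**Corollary 1 (Distributed Exploration).** *Let the messages be 1-Lipschitz and bounded by 1, let $\rho\le c_0T$, and let $N$ be large enough. The price of $\rho$-zCDP for the weighted target lies between*
$$c\,\varphi_{\max}\Gamma_{\rm loc}\sqrt{T/\rho}\qquad\text{and}\qquad C\,\varphi_{\max}(\Gamma_{\rm loc}+\log P)\sqrt{T/\rho}.$$

Restricting a tree to a sub-region gives $\Gamma_{\rm loc}\le\Gamma$, and splitting by sub-region first gives $\Gamma\lesssim\Gamma_{\rm loc}+\log P$. So whenever $\log P\lesssim\Gamma_{\rm loc}$, the smaller sub-regions save only a constant factor, and DE multiplies the price by $\Theta(N\varphi_{\max})$. This factor is about $P$ while the weights are concentrated, and it returns to 1 as they become uniform.

## 5 Examples

Two elementary estimates help to evaluate $\Gamma$. Let $\mathsf N(s)$ be the least number of sets of diameter at most $s$ that cover $\mathcal X$. If $\mathcal X$ contains $K$ points at mutual distance at least $s$, then
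$$s\log K\le\Gamma\le\Big(\sum_{j\ge0}\big(2^{1-j}\log\mathsf N(2^{-j})\big)^{2/3}\Big)^{3/2}.\tag{5}$$
For the right side, refine covers successively, using $R\le2$. For the left side, follow the child containing the most of the $K$ points until only one remains. The cells passed have diameter at least $s$ and satisfy $\prod K_A\ge K$, and $a\mapsto a^{2/3}$ is subadditive.

**Independent values.** For the identity kernel on $K$ points, $\Psi(u)\asymp\min(1,(\log K)/u)$. This recovers the familiar rate of private selection [4, 7].

**Squared exponential kernel.** Let $\mathcal X$ be a sufficiently fine grid in $[0,1]^D$, with length scale $\ell\le\sqrt D/10$. Since $d(x,x')\le\|x-x'\|_2/\ell$, we have $\mathsf N(s)\le(1+\sqrt D/(s\ell))^D$. By a volume argument, the cube contains at least $(\sqrt D/(5\ell))^D$ points at mutual Euclidean distance at least $\ell$. Hence (5) gives
$$\Gamma\asymp D\log(\sqrt D/\ell),$$
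however fine the grid is. The upper estimate holds for any features with $d(x,x')\le\|x-x'\|_2/\ell$.

For $\mu\le1$, Theorem 1(b) therefore gives a gap of order $(L+\sqrt{\log 2N})\,\Gamma/(N\mu)$. For comparison, Euclidean clipping at radius about $\sqrt M$ adds a prior sample of amplitude about $\sqrt M/(N\mu)$. The usual bound by its expected maximum is of order $\sqrt{M\Gamma}/(N\mu)$. Our guarantee is the better one when $M\gg(L^2+\log 2N)\Gamma$, and it does not deteriorate as the kernel approximation is refined.

**A kernel with $m$ scales.** Let $\mathcal X=\prod_{l=1}^m[2^{2^l}]$ and
$$k(x,x')=\sum_{l=1}^m4^{-l}\,\mathbb 1\{x\text{ and }x'\text{ agree in their first }l\text{ coordinates}\}.$$
Points that first differ in coordinate $l$ are at distance between $2^{-l}$ and $2^{1-l}$. The tree of prefixes has cost $\asymp m^{3/2}$. It is also a separated tree (Definition 2) of weight $\asymp m^{3/2}$, so Theorem 1 and Lemma 3 give a price $\asymp m^{3/2}/u$ for large $u$. The best single-scale quantity $s\log K$ is only $O(1)$, and adding the scales would predict $m$. The standard bound for the exponential mechanism has $R\log|\mathcal X|\asymp2^m$ in place of $m^{3/2}$.

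## 6 Related Works

Private Bayesian optimization was studied in [15], and our setting comes from [1, 2]. Later works treat private kernelized bandits with distributed feedback [17], user-level privacy in federated linear bandits [16], and the privacy of GP posterior samples [21]. They do not determine the optimal accuracy of the aggregation step. The noise of DP-FTS is a finite-feature version of the GP mechanism of [14].

For private optimization, [10] gives tight bounds for convex losses in Euclidean balls, [11] gives upper bounds for convex losses in terms of Gaussian width, and [20] also treats non-convex losses in Euclidean space. Geometric lower bounds and optimality results for releasing an entire mean vector appear in [12, 13, 22], and [13] uses chaining for that task. We know of no earlier constant-factor characterization of private Lipschitz maximization on general metric spaces.

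The closest lower bound is that of Steinke and Ullman [7], which treats selection at one scale. Our attack belongs to the family of fingerprinting and score arguments [7, 9, 18], and the use of groups to gain the factor $\sqrt{\log(1/\delta)}$ follows [8]. Lemma 1 adapts Talagrand's greedy partitioning scheme [6], in a recursive form similar to that of [19]. Uneven budgets across the levels of a tree were used in [23], and truncating the links of a chain is standard in empirical process theory. The new step in our lower bound is to make every agent relevant at every scale simultaneously, with an exact score decomposition for the empirical objective (Lemmas 2 and 3).

## 7 Conclusion and Future Works

We have determined, for every kernel and finite domain, the price of privately releasing the maximizer of an average of functions with bounded increments. The result has several limitations. It concerns the server's aggregation step rather than the agents' cumulative regret, and the constants in the lower bound are large. The hard inputs are general Lipschitz functions. All of these are possible messages when the Gram matrix is nonsingular, but a small feature space may exclude some of them. It would be interesting to find the price for Gaussian messages with a prescribed covariance, and the price of pure DP.

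## Appendix A Proof of Theoretical Results

### A.1 Proof of Proposition 1

Fix one iteration, two adjacent inputs and an internal cell $A$. By (3), the difference between the two sums $\sum_ny_n$ has oscillation at most $2S\operatorname{diam}(A)$ on $A$. The changes in the scores $q(B)$ of the children therefore lie in a common interval of that length. Hence the transition probabilities $p_A(B)$ and $p'_A(B)$ have ratio in $[e^{-\eta_A},e^{\eta_A}]$. This step is thus $(\eta_A^2/2)$-zCDP, so for $\alpha>1$,
$$\sum_Bp_A(B)^\alpha p'_A(B)^{1-\alpha}\le e^{\alpha(\alpha-1)\eta_A^2/2}.$$
By induction from the leaves, the corresponding sum for the law of the final leaf is at most $\exp\big(\tfrac12\alpha(\alpha-1)\max_x\sum_{A\ni x}\eta_A^2\big)$. The definition of $\operatorname{cost}(\mathcal T)$ gives $\sum_{A\ni x}\eta_A^2\le\mu^2$. One iteration is therefore $(\mu^2/2)$-zCDP, and adaptive composition completes the proof. ∎

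### A.2 Proof of Theorem 1

**Part (a).** A law proportional to $e^{q/\theta}$ on $K$ outcomes satisfies $\mathbb Eq+\theta\cdot\text{entropy}=\theta\log\sum e^{q/\theta}\ge\max q$. So $\max q-\mathbb Eq\le\theta\log K$.

Since $q(A)$ is the largest score of a child of $A$, the expected decrease of $q$ in the step from $A$ is at most
$$\frac{2S\operatorname{diam}(A)\log K_A}{\eta_A}=\frac{2S}{\mu}\,\Gamma(r)^{1/3}\big(\operatorname{diam}(A)\log K_A\big)^{2/3}.$$
These bounds sum to at most $2S\Gamma(r)/\mu$ along every path. Choosing a fixed point of the final leaf loses at most $NSr$ more. Dividing by $N$ proves (a).

**Part (b).** Condition on the past and use the notation of Sec. 3.3. Let $\tau=\sqrt{2\log(2N)}\ge1$ and
$$Y_{n,j}(x)=\frac{y_n(t_{j+1}(x))-y_n(t_j(x))}{r_j},\qquad O_j(x)=\sum_n\big(|Y_{n,j}(x)|-b\big)_+ .$$
By (1), $Y_{n,j}(x)$ is Gaussian with mean in $[-L,L]$ and variance at most 1. Hence
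$$\mathbb Ee^{(|Y_{n,j}(x)|-b)_+}\le1+\int_0^\infty e^{s-(\tau+s)^2/2}\,ds\le1+\sqrt{\pi/2}\,e^{-\tau^2/2}\le1+\frac1N .$$
Independence gives $\mathbb Ee^{O_j(x)}\le e$.

For a cell $B$, let $p(B)$ be the product of $1/K_A$ over its proper ancestors $A$. The distinct cells $A_{j+1}(x)$ partition $\mathcal X$, their values of $p$ sum to 1, and $O_j$ is constant on each of them. Bounding a maximum of exponentials by their sum and using Jensen's inequality,
$$\mathbb E\max_x\Big[O_j(x)-\log\frac1{p(A_{j+1}(x))}\Big]\le1 .$$
Moreover, for every $x$,
$$\sum_jr_j\log\frac1{p(A_{j+1}(x))}=\sum_{A\ni x}\log K_A\sum_{j:\,r_{j+1}<\operatorname{diam}(A)}r_j\le4\sum_{A\ni x}\operatorname{diam}(A)\log K_A\le4\Gamma .$$
Without clipping, (4) telescopes to $y(x)-y(t_0)$, where $t_0$ represents the root. Therefore
$$\mathbb E\max_x\Big|\sum_n\big(\widehat y_n(x)-y_n(x)+y_n(t_0)\big)\Big|\le\mathbb E\max_x\sum_jr_jO_j(x)\le4\Gamma+2R\le7\Gamma .$$
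Passing from the clipped to the unclipped average thus adds at most $14\Gamma/N$ to the gap. Part (a) with $S=8b$ and $r=0$ gives the other term. ∎

### A.3 Proof of Theorem 2

#### A.3.1 Definitions and Supporting Lemmas

**Definition 2.** A *separated tree* is a finite rooted tree whose leaves are points of $\mathcal X$. Each internal node $v$ has $K_v\ge1$ children and a scale $s_v>0$, such that:

- the scale of an internal child of $v$ is at most $s_v/2$;
- leaves below different children of $v$ are at distance at least $s_v$.

Its *weight* $W$ is the minimum of $\big(\sum_v(s_v\log K_v)^{2/3}\big)^{3/2}$ over all root-to-leaf paths.

The first lemma shows that a space without a cheap partition tree contains a heavy separated tree.

**Lemma 1.** *For $0<r<R$, there is a separated tree with all scales at least $r/18$ and weight $W\gtrsim\Gamma(r)$.*

*Proof.* In this proof, let $r_j=4^{-j}R$, and let $J$ be the least integer with $2r_J\le r$. Set $V_j\equiv0$ for $j\ge J$. For $j<J$, define recursively
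$$V_j(x)=\max\Big\{(r_j\log K)^{2/3}+\min_{i\le K}V_{j+2}(x_i)\Big\}.$$
The maximum is over $K\ge1$ and points $x_1,\dots,x_K$ within distance $r_j$ of $x$ whose mutual distances exceed $r_{j+1}$. Let $V$ be the largest value of $V_0$ or $V_1$. A pair of points at distance $R$ shows that $V\ge(R\log2)^{2/3}$.

*A separated tree.* Start from a pair $(x,j)$ attaining $V$. Give each node $(x,j)$ with $j<J$ the children $(x_i,j+2)$ that attain $V_j(x)$. Every leaf below $(x_i,j+2)$ is within distance $r_{j+2}+r_{j+4}+\dots=\frac4{15}r_{j+1}$ of $x_i$. Leaves below different children are therefore at distance at least $\frac7{15}r_{j+1}\ge r_j/9$. With the scales $r_j/9\ge r/18$, we obtain a separated tree of weight at least $V^{3/2}/9$.

*A partition tree.* It remains to show that $\Gamma(r)\lesssim V^{3/2}$. We construct nested partitions of levels $0,\dots,J$. Each level-$j$ set $A$ has a center $t\in A$ and lies within distance $r_j$ of it. Level 0 consists of $\mathcal X$ with any center.

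To split a level-$j$ set $A$, repeat the following for $i=1,2,\dots$ until $A$ is covered. Choose $t_i$ to maximize $V_{j+2}$ over the uncovered part of $A$. Let $A_i$, with center $t_i$, consist of the uncovered points of $A$ within distance $r_{j+1}$ of $t_i$.

The points $t_1,\dots,t_i$ are admissible in the definition of $V_j(t)$, and $V_{j+2}(t_1)\ge\dots\ge V_{j+2}(t_i)=\max_{A_i}V_{j+2}$. Hence
$$V_j(t)\ge(r_j\log i)^{2/3}+\max_{A_i}V_{j+2}.$$
Fix $x$, and let $i_j$ be the index of its level-$(j+1)$ set. Let $a_j$ be the value of $V_j$ at the center of its level-$j$ set, with $a_j=0$ for $j\ge J$. The center of its level-$(j+2)$ set lies in its level-$(j+1)$ set, so $(r_j\log i_j)^{2/3}\le a_j-a_{j+2}$. Telescoping gives
$$\sum_{j<J}(r_j\log i_j)^{2/3}\le a_0+a_1\le2V.\tag{6}$$

Now perform each split in stages $l=0,1,\dots$. At stage $l$, divide what remains of $A$ into the remaining sets $A_i$ with $i<2^{2^l}$ and the union of all the others. Omit empty parts and trivial divisions. Stage $l$ divides a set of diameter at most $2r_j$ into at most $2^{2^l}$ parts, and $A_i$ is split off at a stage with $2^l\le\max(1,2\log_2i)$. Summing a geometric series, the stages leading to $A_i$ contribute at most $Cr_j^{2/3}(1+(\log i)^{2/3})$ to the sum in the definition of the cost.

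The resulting partition tree has resolution $2r_J\le r$. By (6), its cost is at most $C(R^{2/3}+V)^{3/2}\lesssim V^{3/2}$. ∎

The next lemma supplies the data for one edge of the tree. It writes a centered count as an average of scores, each of which has mean zero given the other agents' data.

**Lemma 2.** *Let $K\ge2$ and $N,H\ge1$ be integers with $H-1\le N/4$. There are a random vector $z\in\{0,1\}^N$ with sum $h$ and functions $\psi_1(z),\dots,\psi_N(z)$ such that:*

1. *the maximum of $K$ independent copies of $h-\mathbb Eh$ has mean at least $H/18$;*
2. *$N^{-1}\sum_n\psi_n=h-\mathbb Eh$;*
3. *$\mathbb E[\psi_n\mid(z_{n'})_{n'\ne n}]=0$ and $|\psi_n|\le4H(1+H/\log K)$.*

*Proof.* Let $h_0=\lfloor N/2\rfloor$. Draw $h$ from the law $\pi(h_0+i)\propto K^{-i/H}$, $i=0,\dots,H$, and draw $z$ uniformly among the vectors with sum $h$. For $j\in\mathcal J\triangleq\{h_0,\dots,h_0+H-1\}$, we have $j+1\ge N/2$ and $N-j\ge N/4$. In particular, $h\le N$.

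*Property 1.* For $l\in[H]$, let $p_l=\mathbb P(h\ge h_0+l)$ and $q_l=(H+1-l)/(H+1)$. Since $\pi$ is decreasing on its support,
$$p_l\le q_l,\qquad p_l=K^{-l/H}\,\mathbb P(h\le h_0+H-l)\ge q_l/K .$$
The mean in question equals
$$\sum_{l=1}^H(1-p_l)\big(1-(1-p_l)^{K-1}\big)\ge\sum_{l=1}^H(1-q_l)(1-e^{-q_l/2})\ge\frac13\sum_{l=1}^Hq_l(1-q_l)\ge\frac H{18}.$$

*Property 2.* Let $\kappa(j)=\mathbb E[(h-\mathbb Eh)\mathbb 1\{h>j\}]$, which vanishes for $j\notin\mathcal J$. With $j=h-z_n$, set $\psi_n=0$ if $j\notin\mathcal J$, and otherwise
$$\psi_n=\frac{N\kappa(j)}{(j+1)\pi(j+1)}\ \text{ if }z_n=1,\qquad\psi_n=-\frac{N\kappa(j)}{(N-j)\pi(j)}\ \text{ if }z_n=0 .$$
Summing over the $h$ ones and the $N-h$ zeros gives
$$\frac1N\sum_n\psi_n=\frac{\kappa(h-1)-\kappa(h)}{\pi(h)}=h-\mathbb Eh.$$

*Property 3.* Given the other coordinates, with sum $j$, the odds of $z_n=1$ against $z_n=0$ are $(j+1)\pi(j+1)$ to $(N-j)\pi(j)$. So the conditional mean of $\psi_n$ is zero. For $j\in\mathcal J$,
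$$|\kappa(j)|\le H\,\mathbb P(h>j)\le\frac{H\pi(j+1)}{1-K^{-1/H}}\le H\Big(1+\frac H{\log K}\Big)\pi(j+1).$$
The bound on $\psi_n$ follows from $\pi(j)\ge\pi(j+1)$ and $\min(j+1,N-j)\ge N/4$. ∎

**Lemma 3.** *Assume the conditions of Theorem 2(a) or 2(b), with the corresponding $u$. If there is a separated tree of weight $W>0$ with all scales at least $s$, then the price is $\gtrsim\min(s,W/u)$.*

*Proof.* Form $N'=\lfloor N/g\rfloor$ groups of $g$ agents. Agents in a group send identical messages, and any remaining agents send zero. In case (a), let $g=1$ and $\mu=\sqrt{2\rho/T}$. In case (b), let
$$\Lambda=\log(1/\delta),\qquad g=\lceil\Lambda/(22\epsilon)\rceil,\qquad\mu=3\sqrt{\Lambda/T}.$$
For suitable $c_0$ and $C_0$, both cases satisfy $gN'\ge N/2$, $\mu\le1/1440$ and $N'\mu\le66u$. Set
$$\Delta=\min\Big(\frac s4,\ \frac W{1440N'\mu}\Big).$$
It suffices to construct random inputs on which every private mechanism has expected gap $\gtrsim\Delta$.

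*Step 1: the inputs.* Going down from the root, assign to each internal node the share
$$w_v=\min\Big\{\Big(\frac{s_v\log K_v}W\Big)^{2/3},\ 1-\sum_{v'\text{ strictly above }v}w_{v'}\Big\}.$$
The shares sum to exactly 1 on every root-to-leaf path, and $s_v\log K_v\ge Ww_v^{3/2}$. Call $v$ *active* if $w_v>0$, which implies $K_v\ge2$. For active $v$, put
$$G_v=N'\Delta w_v,\qquad H_v=\lceil G_v/s_v\rceil,\qquad\alpha_v=G_v/H_v\le s_v .$$
Then $H_v-1\le N'/4$, and so $H_v\le N'$.

For each iteration $t$ and each edge $e$ from an active node $v$ to a child, independently draw $z^{t,e}\in\{0,1\}^{N'}$ from Lemma 2 with parameters $K_v,N',H_v$. Write $h^{t,e}$ and $\psi_n^{t,e}$ for its sum and scores, and set $\alpha_e=\alpha_v$. For a leaf $x$, let $\mathcal E(x)$ be the set of these edges on its path, and define
$$y_{n,t}(x)=\sum_{e\in\mathcal E(x)}\alpha_e\big(z_n^{t,e}-\mathbb Ez_n^{t,e}\big).$$
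If the paths to two leaves part at $v$, their values differ by at most $2(s_v+s_v/2+\dots)=4s_v$. So $y_{n,t}$ is 4-Lipschitz on the leaves.

Extend it to $\mathcal X$ by $y_{n,t}(x)=\max_{\text{leaves }x'}\{y_{n,t}(x')-8d(x,x')\}$. This extension is 8-Lipschitz, and group $n$ sends $y_{n,t}/8$. If $\bar x$ is a leaf nearest to $x$, then $d(x',\bar x)\le2d(x,x')$ for every leaf $x'$, which gives $y_{n,t}(x)\le y_{n,t}(\bar x)$. By post-processing, we may therefore assume that every output $\hat x_t$ is a leaf.

*Step 2: the optimum.* Let $Y_t=\sum_{n\le N'}y_{n,t}$. Descend from the root, taking the edge with the largest $h^{t,e}$ at each active node and a fixed edge elsewhere. Whether $v$ is reached is independent of the data on the edges leaving $v$. By Property 1,
$$\mathbb E\max_xY_t(x)\ge\sum_{v\text{ active}}\mathbb P(v\text{ is reached})\,\frac{G_v}{18}=\frac{N'\Delta}{18}.\tag{7}$$

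*Step 3: the scores.* For a sequence $\mathbf x=(x_1,\dots,x_T)$ of leaves, let
$$Z_n(\mathbf x)=\sum_t\sum_{e\in\mathcal E(x_t)}\alpha_e\psi_n^{t,e}.$$
By Property 2,
$$\sum_tY_t(x_t)=\frac1{N'}\sum_nZ_n(\mathbf x).\tag{8}$$
For an edge $e$ leaving $v$, Property 3 and $H_v\le1+G_v/s_v$ give
$$|\alpha_e\psi_n^{t,e}|\le4G_v\Big(1+\frac{H_v}{\log K_v}\Big)\le10G_v+\frac{4G_v^2}{s_v\log K_v}\le\sigma\sqrt{w_v},\tag{9}$$
where $\sigma\triangleq10N'\Delta(1+N'\Delta/W)$. The first bound in (9) is also at most $10N'G_v$, so $|Z_n(\mathbf x)|\le10TN'^2\Delta$.

Given the data of all groups other than $n$, the terms of $Z_n(\mathbf x)$ are independent and centered. Since the shares sum to 1, (9) and Hoeffding's lemma show that for every fixed $\mathbf x$ and every real $\theta$,
$$\mathbb E\big[e^{\theta Z_n(\mathbf x)}\mid\text{other groups}\big]\le e^{\theta^2T\sigma^2/2}.\tag{10}$$

*Step 4: privacy.* Let $\mathbb P$ be the joint law of the data and the output $\hat{\mathbf x}$. Let $\mathbb Q$ be their joint law when the mechanism is instead given zero messages from group $n$. Under $\mathbb Q$, the output is independent of the data of group $n$ given the other groups. So (10) yields $\mathbb E_{\mathbb Q}e^{\theta Z_n(\hat{\mathbf x})}\le e^{\theta^2T\sigma^2/2}$.

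In case (a), $\mathrm{KL}(\mathbb P\|\mathbb Q)\le\rho$. The Donsker–Varadhan inequality gives
$$\mathbb E_{\mathbb P}Z_n(\hat{\mathbf x})\le\inf_{\theta>0}\Big(\frac\rho\theta+\frac{\theta T\sigma^2}2\Big)=T\sigma\mu .$$

In case (b), $g\epsilon\le\Lambda/22+1$. Applying the definition of DP $g$ times gives $\mathbb P(E)\le e^{g\epsilon}\mathbb Q(E)+\delta'$, where
$$\delta'=g\delta e^{g\epsilon}\le e\,g\,\delta^{21/22}\le e\,gN^{-1.05}.$$
Integrating the tail up to the bound $10TN'^2\Delta$, we get
$$\mathbb E_{\mathbb P}Z_n(\hat{\mathbf x})\le\int_0^\infty\min\big(1,e^{g\epsilon-a^2/(2T\sigma^2)}\big)\,da+10\delta'TN'^2\Delta .$$
The integral is at most $\sigma\sqrt T(\sqrt{2g\epsilon}+\sqrt{\pi/2})\le3\sigma\sqrt{T\Lambda}=T\sigma\mu$. Also, $10\delta'N'\le10eN^{-0.05}\le1/72$ when $C_0$ is large, because $N\ge C_0$.

In both cases, (8) and the choice of $\Delta$ now give
$$\frac1{TN'}\,\mathbb E\sum_tY_t(\hat x_t)\le10\Delta\mu\Big(1+\frac{N'\Delta}W\Big)+\frac\Delta{72}\le\frac\Delta{36}.$$
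The server's target is $F_t=gY_t/(8N)$. Comparing with (7), the expected gap is at least $\frac{gN'}{8N}\cdot\frac\Delta{36}\ge\frac\Delta{576}$. ∎

#### A.3.2 Main Proof

For the upper bound in (a), run DP-CS with $S=1$, $\mu=\sqrt{2\rho/T}$ and the resolution that minimizes (2). Proposition 1 and Theorem 1(a) give $\rho$-zCDP and a gap of at most $\sqrt2\,\Psi(u)$. This bound holds for every $\rho$. For (b), take $\rho=\epsilon^2/(9\log(1/\delta))$, which implies $(\epsilon,\delta)$-DP, and use $\Psi(u/3)\le3\Psi(u)$.

For the lower bounds, let $r=\Psi(u)/2\in(0,R)$. By (2), $\Gamma(r)/u\ge\Psi(u)/2$. Lemmas 1 and 3 show that the price is
$$\gtrsim\min\big(r,\ \Gamma(r)/u\big)=\Psi(u)/2 .\qquad\blacksquare$$

### A.4 Proof of Corollary 1

For the upper bound, let $d'$ equal $d$ within each sub-region and 2 between different sub-regions. This is a metric because $d\le2$. The function equal to $\varphi_n^{(i)}y_{n,t}/\varphi_{\max}$ on $\mathcal X_i$ is 1-Lipschitz for $d'$, and the weighted target is $N\varphi_{\max}$ times the average of these functions. Splitting by sub-region first gives a tree of resolution 0 for $d'$ with cost at most
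$$\big((2\log P)^{2/3}+\Gamma_{\rm loc}^{2/3}\big)^{3/2}\lesssim\Gamma_{\rm loc}+\log P .$$
Proposition 1 and Theorem 1(a) give the claim.

For the lower bound, assume $\Gamma_{\rm loc}>0$ and let $\mathcal X_i$ attain it. Apply the construction of App. A.3 to a separated tree in $\mathcal X_i$ and to the $N/P$ agents of that sub-region. All other agents send zero. Extend the messages to all of $\mathcal X$ as in Step 1.

On the leaves, $|y_{n,t}|/8\le1/2$. Let the chosen agents send $(y_{n,t}/8+1/2)_+$. These messages are 1-Lipschitz, take values in $[0,1]$, and do not decrease when a point is replaced by a nearest leaf. The chosen agents have their largest weight $\varphi_{\max}$ on the leaves, so the weighted target does not decrease either. We may again assume that all outputs are leaves, where the added constant does not affect the gap.

The proof of Theorem 2(a) therefore gives a gap
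$$\gtrsim\varphi_{\max}\,\frac NP\,\Psi_i\Big(\frac NP\sqrt{\rho/T}\Big),$$
where $\Psi_i$ is the function (2) for $(\mathcal X_i,d)$. For large $N$, this equals $\varphi_{\max}\Gamma_{\rm loc}\sqrt{T/\rho}$. ∎
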